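# SHORTER PROOFS OF THE COMPARISON AND TERMINATION THEOREMS FOR ASYNCHRONOUS ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit two theorems of Bertsekas and Tsitsiklis on asynchronous executions of an iteration $x := f(x)$. The first concerns a monotone $f$, initialized above a fixed point at a vector with $f(x(0)) \le x(0)$. It says that, if messages arrive in order, extra updates and shorter delays cannot slow convergence. We prove a stronger inequality under weaker assumptions by one short induction, with no auxiliary lemma. The second says that suppressing small updates forces termination in a message-passing system, provided that the iteration converges, from arbitrary past values, whenever any set of components is frozen. For this theorem we keep the original idea and shorten the argument by making it independent of the message protocol.

**Keywords:** Asynchronous iterations, monotone mappings, comparison theorems, finite termination.

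## 1. INTRODUCTION

Suppose that $p$ processors cooperate on an iteration $x := f(x)$, with processor $i$ in charge of the assignment

$$x_i := f_i(x_1,\ldots,x_p). \tag{1.1}$$

In an *asynchronous* execution nobody waits, so the arguments in (1.1) may be out of date. Bertsekas and Tsitsiklis [BT1] asked whether updates based on such arguments are worth performing, and whether the computation can be brought to an end. Their answers are a comparison theorem [BT1, Prop. 3.2] and a termination theorem [BT1, Prop. 5.1]. The other numbered propositions of that paper are quoted from earlier work. We prove both theorems in full.

The comparison theorem extends results of Smart and White [SW] and Tsitsiklis [T] on Jacobi and Gauss–Seidel iterations. Related comparisons for linear iterations are due to Elsner and Neumann [EN], and a survey of the area is given in [BT2]. The only earlier proof of the general theorem that we know is the one in [BT1]. It first shows, by an induction with three cases, that the iterates are nonincreasing. A second induction with three cases then compares two executions $x(t)$ and $\hat x(t)$ at equal times.

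We instead compare $x(t)$ with *every* $\hat x(s)$, $s \le t$. A delayed update looks into the past, so this is the form in which the induction hypothesis is needed. One induction with a single nontrivial case then suffices, and it also gives the lower bound $x^* \le x(t)$, which [BT1] states without proof. The lemma on nonincreasing iterates disappears altogether: our proof covers executions for which its conclusion is false. Trapping all later iterates in a product set is a familiar device from the convergence theorem of Bertsekas [B]. Here the sets are supplied by the second execution.

For the termination theorem the gain is more modest. The original proof is already short, and we retain its idea of freezing the components that change only finitely often. We remove the step that follows the last messages of those components to their destinations. Other approaches to termination, which modify the algorithm or its communication protocol, can be found in [SB] and [E].

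**Outline of the paper.**

Section 2 describes the model. Section 3 treats the comparison theorem and Section 4 the termination theorem. No result from the literature is used in the proofs.

## 2. THE ALGORITHMIC MODEL.

We use the model of [BT1]. Let $X = X_1\times\cdots\times X_p$, where $X_i \subset \Re^{n_i}$, and let $f = (f_1,\ldots,f_p)$ map $X$ into itself. Time takes nonnegative integer values, and $x_i(t) \in X_i$ is the value held by processor $i$ at time $t$. The information available to that processor is its *view*

$$x^i(t) = \big(x_1(\tau_1^i(t)),\ldots,x_p(\tau_p^i(t))\big), \qquad 0 \le \tau_j^i(t) \le t.$$

If $T^i$ is the set of times at which it updates, then

$$x_i(t+1) = \begin{cases} f_i\big(x^i(t)\big), & t \in T^i,\\ x_i(t), & t \notin T^i. \end{cases} \tag{2.1}$$

We speak of an *execution of $f$ starting at $t_0$* if (2.1) holds for all $t \ge t_0$. The past values $x(0),\ldots,x(t_0)$ are its initial conditions and may be arbitrary elements of $X$. Up to a shift of the time origin, this is the convention explained after Prop. 2.1 of [BT1].

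The following standard assumption will be needed only in Section 4.

**Assumption 2.1.** For all $i$ and $j$, the set $T^i$ is infinite, and $\tau_j^i(t) \to \infty$ as $t \to \infty$ in $T^i$.

We say that the asynchronous iteration $x := f(x)$ is *guaranteed to converge* if $x(t)$ has a limit in every execution of $f$ that satisfies Assumption 2.1.

## 3. CONVERGENCE RATE COMPARISON FOR MONOTONE ITERATIONS.

In this section $f$ is monotone: $x \le y$ implies $f(x) \le f(y)$, in the componentwise order. We are given two executions of $f$ starting at time $0$, and hats mark the quantities belonging to the second.

**Assumption 3.1.** For all $i$ and $j$:

(a) $\hat T^i \subset T^i$.

(b) If $r \in \hat T^i$, $t \in T^i$ and $r \le t$, then $\hat\tau_j^i(r) \le \tau_j^i(t)$.

The assumption made in [BT1] is that (a) holds, that $\tau_j^i$ and $\hat\tau_j^i$ are nondecreasing, and that $\hat\tau_j^i \le \tau_j^i$ on $\hat T^i$. This implies (b), since $\hat\tau_j^i(r) \le \tau_j^i(r) \le \tau_j^i(t)$. Hence the case $s=t$ of the next result contains [BT1, Prop. 3.2].

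**Proposition 3.1.** Let $f$ be monotone, let $x^*$ be a fixed point of $f$, and let Assumption 3.1 hold. If $x^* \le x(0) = \hat x(0)$ and $f(x(0)) \le x(0)$, then

$$x^* \le x(t) \le \hat x(s), \qquad 0 \le s \le t. \tag{3.1}$$

The same statement holds with all vector inequalities reversed.

**Proof.** We use induction on $t$, the case $t=0$ being given. Assume (3.1) at all times up to $t$, and fix $i$. If $t \notin T^i$, neither execution updates component $i$ at time $t$, and there is nothing new to prove for it.

Let $t \in T^i$. The induction hypothesis at the times $\tau_j^i(t)$, together with Assumption 3.1(b), gives

$$x^* \le x^i(t) \le \hat x(0), \qquad\quad x^i(t) \le \hat x^i(r) \quad \text{for all } r \in \hat T^i,\ r \le t.$$

Applying $f_i$, and using $f_i(\hat x(0)) \le \hat x_i(0)$, we obtain

$$x_i^* \le x_i(t+1) \le \hat x_i(0), \qquad\quad x_i(t+1) \le \hat x_i(r+1) \quad \text{for all } r \in \hat T^i,\ r \le t.$$

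Every value taken by $\hat x_i$ up to time $t+1$ is either $\hat x_i(0)$ or one of these $\hat x_i(r+1)$, so the induction is complete. The argument applies equally to the reversed order. **Q.E.D.**

When the functions $\tau_j^i$ are nondecreasing, we may compare an execution with itself, and (3.1) gives $x(t+1) \le x(t)$. Thus Lemma 3.1 of [BT1] becomes a consequence of the theorem. The following example shows that the proof does not depend on this property.

**Example 3.1.** Let $X = \Re^2$, $f(x) = (x_2/2,\,x_1/2)$, and $x(0) = \hat x(0) = (1,1)$. In both executions all delays are zero, except that at time $2$ each processor sees the other's initial value. Let $T^i = \{0,1,2,\ldots\}$ and $\hat T^i = T^i \setminus \{1,2\}$. Assumption 3.1 holds, so Prop. 3.1 applies. Yet each component of $x(t)$ runs through the nonmonotone sequence

$$1,\ \tfrac12,\ \tfrac14,\ \tfrac12,\ \tfrac14,\ \tfrac18,\ \ldots$$

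If we add the time $1$ to both sets $\hat T^i$, then $\hat x_i(3) = 1/4 < x_i(3)$. It would therefore not be enough to impose Assumption 3.1(b) only for $r=t$.

## 4. TERMINATION.

### 4.1. The message-passing model.

The termination theorem of [BT1] is stated for the following implementation. The sets $T^i$ are infinite, and each processor knows its own current value, so that $\tau_i^i(t) = t$. A message from $j$ to $i$ carries the value of $x_j$ at the time of sending. Processor $i$ stores the last value received from $j$ in a buffer, which forms the $j$th component of its view. Messages obey the following rules [BT1, Assumption 5.1].

**Assumption 4.1.** For all $i \ne j$:

(a) Each change of $x_j$ is eventually followed by a message from $j$ to $i$.

(b) Between any two messages from $j$ to $i$, the value of $x_j$ changes.

(c) All messages from $j$ to $i$ arrive, in the order of sending.

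(d) There is at least one message from $j$ to $i$.

An execution *terminates* if, from some time on, $x(t)$ is constant and no message is in transit. By (b) and (c), it is enough that $x(t)$ be eventually constant.

As observed in [BT1], these executions fall under Assumption 2.1. To check this, take $\tau_j^i(t)$ to be the latest time, not exceeding $t$, at which $x_j$ equals the value in the buffer at time $t$. This choice does not affect the views. Given $s$, parts (a) and (d) provide a message from $j$ to $i$ sent after all the changes that $x_j$ has undergone by time $s$. This message and all later ones carry values that $x_j$ holds at time $s$ or later. By (c), we have $\tau_j^i(t) \ge s$ as soon as it has arrived and $t \ge s$.

### 4.2. Suppressing small updates.

Here $f: X \to X$ need not be monotone. Fix $\epsilon > 0$ and a norm on each $\Re^{n_i}$, and define

$$g_i(x) = \begin{cases} f_i(x), & \text{if } \|f_i(x) - x_i\| \ge \epsilon,\\ x_i, & \text{otherwise.} \end{cases}$$

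For $I \subset \{1,\ldots,p\}$ and values $\theta_i \in X_i$, $i \in I$, let $f^{I,\theta}$ be obtained from $f$ by replacing $f_i$ with the constant $\theta_i$ for each $i \in I$. The last assertion below is [BT1, Prop. 5.1].

**Proposition 4.1.** Suppose that $x := f^{I,\theta}(x)$ is guaranteed to converge, for every $I$ and $\theta$. Then $x(t)$ is eventually constant in every execution of $g$ that satisfies Assumption 2.1 and has $\tau_i^i(t) = t$ for all $i$ and $t$. In particular, every message-passing execution of $g$ that satisfies Assumption 4.1 terminates.

**Proof.** Let $S^i \subset T^i$ be the set of updates that change $x_i$. By the definition of $g$,

$$x_i(t+1) = f_i\big(x^i(t)\big) \quad\text{and}\quad \|x_i(t+1) - x_i(t)\| \ge \epsilon, \qquad t \in S^i. \tag{4.1}$$

Let $I$ be the set of $i$ with $S^i$ finite, and for these $i$ let $\theta_i$ be the final value of $x_i$. For $i \notin I$, replace $T^i$ by its infinite subset $S^i$. This preserves Assumption 2.1 and exhibits the same sequence $x(t)$ as an execution of $f^{I,\theta}$, starting once the components in $I$ have made their last change. Hence $x(t)$ converges, and by (4.1) every $S^i$ is finite. The last assertion follows from Section 4.1. **Q.E.D.**

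There is no need to wait until the buffers contain the values $\theta_i$, since an execution of $f^{I,\theta}$ may itself use outdated values. Moreover, the proof alters only the update sets and leaves all values and messages as they were. For the last assertion it therefore suffices to assume convergence of those message-passing executions of $f^{I,\theta}$ that satisfy Assumption 4.1, with messages sent before the starting time included.

Both this proof and the one in [BT1] restart the iteration with past values as initial conditions. Our last example shows that the hypothesis has to allow for this. Convergence from every state with no message in transit is not sufficient.

**Example 4.1.** Let $\epsilon = 1$, $X_1 = X_2 = \{0,1,\ldots,9\}$, and $X_3 = \{1,2,\ldots,10\} \cup \{10.5\}$. Put $f_3(x) = \min\{x_3+1,\,10.5\}$ and, for $\{i,j\} = \{1,2\}$,

$$f_i(x) = \begin{cases} x_3, & \text{if } x_3 \le 9,\\ x_j, & \text{if } x_3 = 10 \text{ and } x_j \equiv x_i + 1 \pmod{10},\\ x_i, & \text{otherwise.} \end{cases}$$

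Run any $f^{I,\theta}$ under Assumption 4.1, starting with arbitrary buffer contents and no message in transit. Then $x_3$ reaches a final value, which the other processors eventually see. If this value is not $10$, then $x_1$ and $x_2$ become constant. If it is $10$ and one of $x_1, x_2$ is frozen, the other changes at most once after seeing the final values. There remains the case $I = \{3\}$, $\theta_3 = 10$. Here every value of $x_1$ or $x_2$ is a copy of one of the nine numbers initially stored (three values and six buffer entries), so some digit never occurs. Eventually each change of $x_1$ or $x_2$ adds $1$ modulo $10$, so there are only finitely many changes. Thus all these executions converge.

Now run $g$ from $x(0) = (0,0,1)$, with all views initially equal to $x(0)$. Every processor updates at every time, and sends its value at time $0$ and after each change. Messages from processor $3$ have no delay, and all others have delay $9$. The step from $10$ to $10.5$ is suppressed, so $x_3(t) = \min\{t+1,10\}$. For $t \le 8$, processors $1$ and $2$ copy $x_3(t) = t+1$. For $t \ge 9$, by induction, each sees and copies the other's value from time $t-9$, which is $t+1$ modulo $10$. Hence $x_1(t) = x_2(t) = t \bmod 10$ for all $t$, and the execution does not terminate.

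## REFERENCES

[B] D. P. Bertsekas, "Distributed asynchronous computation of fixed points," *Mathematical Programming*, 27, 1983, pp. 107–120.

[BT1] D. P. Bertsekas and J. N. Tsitsiklis, "Convergence rate and termination of asynchronous iterative algorithms," *Proceedings of the 1989 International Conference on Supercomputing*, Crete, Greece, June 1989; also Report LIDS-P-1888, M.I.T.

[BT2] D. P. Bertsekas and J. N. Tsitsiklis, "Some aspects of parallel and distributed iterative algorithms: a survey," *Automatica*, 27, 1991, pp. 3–21.

[E] D. El Baz, "A method of terminating asynchronous iterative algorithms on message passing systems," *Parallel Algorithms and Applications*, 9, 1996.

[EN] L. Elsner and M. Neumann, "Monotonic sequences and rates of convergence of asynchronized iterative methods," *Linear Algebra and its Applications*, 180, 1993, pp. 17–33.

[SB] S. A. Savari and D. P. Bertsekas, "Finite termination of asynchronous iterative algorithms," *Parallel Computing*, 22, 1996, pp. 39–56.

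[SW] D. Smart and J. White, "Reducing the parallel solution time of sparse circuit matrices using reordered Gaussian elimination and relaxation," *Proceedings of the 1988 ISCAS*, Espoo, Finland.

[T] J. N. Tsitsiklis, "A comparison of Jacobi and Gauss–Seidel parallel iterations," *Applied Mathematics Letters*, 2, 1989, pp. 167–170.
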